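# Bridge regression: adaptivity and its computational limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty order $q$ of bridge regression is often chosen from the data, in the hope that one method will cope with any degree of sparsity and multicollinearity. We determine, for all $q\ge1$, when a polynomial-time method can nearly attain the minimax prediction risk over an $L_q$ ball on every design matrix. Under the bipartite planted clique conjecture, this is possible if and only if $q=1$ or $q\ge 2$. For each $q$ strictly between the lasso and the ridge, every polynomial-time estimator loses a power of the dimension. More generally, we classify all symmetric norms by one explicit index. The positive half of the classification is unconditional and allows grouped variables. A single estimator is nearly minimax over all the tractable classes at once, without knowing the norm or the radius.

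*Key words:* Adaptive estimation, Bridge regression, Group lasso, Minimax risk, Multicollinearity, Planted clique, Symmetric norms.

## 1 Introduction

The best way to regularize a regression depends on both the coefficients and the correlations among the predictors. Consider the model

$$Y=X\beta+\epsilon,\qquad \epsilon\sim \mathcal N(0,I_n), \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix and the known noise level has been scaled to one. Bridge regression (Frank and Friedman, 1993) uses an $L_q$ penalty, which gives the lasso at $q=1$ and the ridge at $q=2$. Park and Yoon (2011) selected $q$ from the data, extended this approach to grouped variables, and found it competitive in simulations with very different correlation structures. Their findings raise a basic question. For which $q$ can a computable method do nearly as well over an $L_q$ ball as the best possible estimator, whatever the design?

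For orthogonal designs, thresholding and linear shrinkage cover every $q$ (Donoho and Johnstone, 1994). Neykov (2026a, b) treated general symmetric norm balls with direct observations or random designs. For arbitrary designs, two positive results are known. Zhang (2013) gave a polynomial-time estimator within a factor $O(\log p)$ of minimax for $q=1$, with an additional risk of order $\sqrt{n\log n}$ when the radius is unknown. For $q\ge2$ and a known ball, computable linear estimators are nearly minimax (Juditsky and Nemirovski, 2018). Neykov (2025) developed efficient estimators for a large family of type-2 convex bodies, which excludes $L_q$ balls with $q<2$.

On the negative side, Pathak and Ma (2024) found designs on which the lasso itself is polynomially suboptimal. Zhang et al. (2014) proved a computational lower bound for exactly sparse regression when the estimate must also be sparse. Neykov (2025) constructed a particular convex body that is intractable under a low-degree conjecture. To our knowledge, the bridge classes with $1<q<2$ had remained open.

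In this paper we show that this whole interval is intractable, although both of its endpoints are tractable. In Section 2 we construct an estimator that adapts simultaneously to the group lasso class, to all group bridge classes with $q\ge2$, and to other symmetric classes. In Section 3 we show, under a planted clique assumption, that it handles every symmetric norm that any polynomial-time method can handle. Section 4 gives further examples, and Section 5 contains the proofs.

## 2 An adaptive estimator for group bridge classes

Section 2.1 defines the benchmark. Section 2.2 describes the estimator, and Section 2.3 bounds its risk.

### 2.1 Background

Write $X=(X_1,\dots,X_m)$, where group $j$ has $d_j$ columns and coefficient vector $\beta_j$. Ordinary regression has all $d_j=1$. A norm $N$ on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes. Put

$$B_N=\{\beta: N(\|\beta_1\|,\dots,\|\beta_m\|)\le1\},\qquad R(X,N)=\inf_{\hat\mu}\sup_{\beta\in B_N}E\|\hat\mu-X\beta\|^2 .$$

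The infimum is over all estimators, regardless of their computational cost. The group bridge classes arise when $N$ is a multiple of the $L_q$ norm. Group weights can be absorbed in $X$.

We say that an estimator $\hat\mu(X,Y)$ has *ratio $\rho$ for $N$* if, for every $n$ and every $X$,

$$\sup_{\beta\in B_N}E\|\hat\mu-X\beta\|^2\le\rho\,\{R(X,N)+1\}. \tag{2.1}$$

The added 1 is the cost of estimating one parameter.

Let $\varphi(k)$ be the value of $N$ at a vector with $k$ ones and $m-k$ zeros. Our results are governed by the index

$$\Delta(N)=\max_{1\le k\le l\le m}\min\left\{\frac{k\varphi(1)}{\varphi(k)},\ \sqrt{\frac kl}\,\frac{\varphi(l)}{\varphi(k)}\right\}. \tag{2.2}$$

This index is small when $\varphi$ grows linearly up to some point and no faster than a square root afterwards. For the $L_q$ norm, $\varphi(k)=k^{1/q}$. Hence $\Delta=1$ if $q=1$ or $q\ge2$, while for $1<q<2$,

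$$\Delta\asymp m^{\gamma(q)},\qquad \gamma(q)=\frac{(q-1)(2-q)}{q^2}.$$

Throughout, $L=\log(3p)$ and $\|b\|_{2,1}=\sum_j\|b_j\|$. We write $P_V$ for the orthogonal projection onto $V$, and $s_r(\cdot)$ for the $r$th largest singular value, which is zero beyond the rank.

### 2.2 Computation of the estimator

After passing to the column space of $X$, we may assume that $X$ has rank $n\le p$. Let $\mathcal D=\{1,2,4,\dots,D_{\max}\}$, where $D_{\max}$ is the first power of two that is at least $n$. For $D=D_{\max}$, set $V_D=\mathbb R^n$, $A_D=0$ and $\lambda_D=0$. Carry out steps (i) and (ii) for each smaller $D\in\mathcal D$, and then step (iii).

(i) Start with $U=\{0\}$, and keep updating

$$Q=I-P_U,\qquad w=\max_{j\le m,\ r\le D}\sqrt r\,s_r(QX_j).$$

While $\dim U<D$, take a maximizing pair $(j,r)$ and add the first $r$ left singular vectors of $QX_j$ to $U$. At termination, let $w_D=w$, and let $A_{D,j}$ be the best approximation of $QX_j$ of rank at most $D$. Set

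$$A_D=(A_{D,1},\dots,A_{D,m}),\qquad \lambda_D=5\sqrt L\max_j\|A_{D,j}\|_F .$$

(ii) For each power of two $k\le m$, let $\mathcal W_k$ be the set of positive semidefinite $p\times p$ matrices $W$ with $\operatorname{tr}W\le k$ and $\operatorname{tr}W_{jj}\le1$ for every diagonal block. Find $P$ attaining, within a factor 2, the value

$$\omega_{k,D}=\min_{0\preceq P\preceq I,\ \operatorname{tr}P\le D}\ \max_{W\in\mathcal W_k}\operatorname{tr}\{(I-P)XWX^T\}. \tag{2.3}$$

Let $U_k$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Set $V_D=U+\sum_kU_k$.

(iii) Minimize, within an additive error of 1,

$$\|Y-v-A_Db\|^2+2\lambda_D\|b\|_{2,1}+8\dim V_D \tag{2.4}$$

over $D\in\mathcal D$, $v\in V_D$ and $b\in\mathbb R^p$. Return $\hat\mu=\hat v+A_{\hat D}\hat b$.

**Remarks.**

(i) Dualizing the inner maximum turns (2.3) into a semidefinite program. For fixed $D$, (2.4) is a group lasso problem (Yuan and Lin, 2006). The procedure therefore runs in polynomial time.

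(ii) The idea of leaving a subspace unpenalized, and finding it by semidefinite programming, comes from Zhang (2013); see also Neykov (2025). Fitting a sparse part plus a dense part is the idea behind the lava estimator of Chernozhukov et al. (2017).

### 2.3 Risk properties

The following result needs no condition on the design or the group sizes.

**Theorem 1.** (Adaptivity). *There is an absolute constant $C$ such that the estimator of Section 2.2 has ratio $CL^5\Delta(N)^2$ simultaneously for all symmetric norms $N$. For group bridge classes of any radius, it has ratio*

(i) *$CL^5$ if $q=1$ or $2\le q\le\infty$;*

(ii) *$CL^5m^{2\gamma(q)}$ if $1<q<2$, which improves to $CL^5m^{q\gamma(q)}$ when all $d_j=1$.*

We have not tried to optimize the power of $L$, and the estimator of Zhang (2013) does better for a known ungrouped $L_1$ ball. Theorem 1 removes the additive cost $\sqrt{n\log n}$ of an unknown radius, covers the group lasso class, and does not require the norm to be known.

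## 3 Penalty orders between the lasso and the ridge

In this section we show that a polynomial loss in Theorem 1(ii) cannot be avoided. We take all $d_j=1$, so that $p=m$. Larger groups can be filled with zero columns. Since $X$ can be rescaled, we also take $\varphi(1)=1$.

### 3.1 A hidden group of correlated predictors

Our main hard design is a weakly correlated version of the grouping example in Setting 4 of Park and Yoon (2011, Section 2.3.1). About $\sqrt m$ Gaussian predictors share a latent factor $u$ and have equal coefficients. The other predictors are pure noise.

An estimator that knows $u$ can fit this direction at the cost of one parameter. For $q>1$, the risk from the few large coefficients allowed by the class is much smaller than the squared length of the signal along $u$. For $q<2$, the same is true of the risk from the many small coefficients. When $1<q<2$, a nearly minimax estimator must therefore recover $u$. We show that doing so would solve a planted clique problem.

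### 3.2 Asymptotic properties

We use two hardness conditions. An algorithm *solves* a sequence of testing problems if both of its error probabilities tend to zero.

(A1) (Bipartite planted clique). Under $H_0$, an $n\times M$ matrix has independent uniform signs. Under $H_1$, a uniformly chosen $h\times k$ submatrix is then set to $+1$. For every $\zeta>0$, no randomized polynomial-time algorithm solves this problem along a sequence with $n\to\infty$, $n\le M\le n^{1/\zeta}$, $h\le n^{1/2-\zeta}$ and $k\le M^{1/2-\zeta}$.

(A2) (Planted clique). For every $\zeta>0$, no randomized polynomial-time algorithm solves the problem of detecting a uniformly planted clique of size $\lfloor n^{1/2-\zeta}\rfloor$ in the random graph $G(2n,1/2)$.

Both are established conjectures; see Brennan and Bresler (2020, Section 2) and Berthet and Rigollet (2013). As is customary, we describe reductions using real arithmetic and exact Gaussian sampling. Ma and Wu (2015) discuss discretization. Below, a ratio is understood to hold for all large $m$, and the estimator may be randomized and tailored to the norm.

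**Theorem 2.** (Hardness of bridge classes). *Let $N$ be the $L_q$ norm on $\mathbb R^m$.*

(i) *Under (A1), if $1<q<2$ and $\delta<\gamma(q)/2$, no polynomial-time estimator has ratio $m^\delta$.*

(ii) *Under (A2), the same conclusion holds if $1<q<4/3$ and $\delta<\min\{(q-1)/4,\ (4-3q)/(4q)\}$.*

Thus, under (A1), the tractable orders in $[1,\infty]$ are exactly $\{1\}\cup[2,\infty]$. The lower bound applies in particular to every polynomial-time rule for tuning and computing a bridge estimator. The next theorem extends the classification to all symmetric norms.

**Theorem 3.** (Classification). *Assume (A1), and let $N_m$ be a symmetric norm on $\mathbb R^m$ for each $m$. If $\eta>0$ and $\Delta(N_m)\ge m^\eta$ for infinitely many $m$, no polynomial-time estimator has ratio $m^\delta$ with $\delta<\eta^3/4$. Consequently, the following are equivalent:*

(i) *some polynomial-time estimator has ratio $m^{o(1)}$ for $N_m$;*

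(ii) *the estimator of Section 2.2 has ratio $m^{o(1)}$ for $N_m$;*

(iii) *$\Delta(N_m)=m^{o(1)}$.*

We do not determine the exact exponent of the loss. For ordinary bridge classes it lies between $\gamma(q)/2$ and $q\gamma(q)$. The nonconvex range $q<1$ is not covered.

## 4 Other penalties and varying-coefficient models

The index (2.2) is easy to evaluate. Let $1\le a\le m$.

1. The sorted $L_1$ norm with weights $\sqrt{\log(2m/j)}$ has $\Delta=O(\sqrt{\log 2m})$, so it is tractable.
2. The sum of the unit $L_1$ ball and the $L_2$ ball of radius $a^{-1/2}$ has $\varphi(k)=\min(k,\sqrt{ak})$ and $\Delta=1$.
3. The elastic net norm $\|x\|_1+\sqrt a\|x\|_2$ has $\Delta\asymp\min(\sqrt a,\sqrt{m/a})$. Under (A1), it is intractable when $a=m^c$ with $0<c<1$.

Adding a lasso ball to a ridge ball therefore preserves tractability, while adding the two norms need not.

After a basis expansion, a varying-coefficient model is a grouped regression (Park and Yoon, 2011, Section 4). Positive definite smoothness norms within groups can be absorbed in the $X_j$, and a known Gaussian error covariance can be removed by whitening. Theorem 1 then applies to the expanded, whitened model for arbitrary covariates and observation times.

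## 5 Appendix

In this section we prove Theorems 1–3. We use the standard facts that a symmetric norm is monotone in the absolute values of the coordinates, that $\varphi(k)$ is nondecreasing, and that $\varphi(k)/k$ is nonincreasing.

### 5.1 Proof of Theorem 1

Here $\lesssim$ hides absolute constants. Write $R=R(X,N)$ and $\bar\varphi(k)=\max_{l\ge k}\sqrt{k/l}\,\varphi(l)$. For a fixed matrix $F$ and a standard Gaussian vector $z$, Gaussian concentration gives

$$\|Fz\|\le\|F\|_F+4\sqrt L\,\|F\|_{op}\le5\sqrt L\,\|F\|_F \tag{5.1}$$

except with probability $e^{-8L}$.

**Lemma 1.** *Suppose a centered Gaussian vector $\beta$ lies in $B_N$ with probability at least $1/2$. If the covariance of $X\beta$ has eigenvalues $a_i$, then $R\gtrsim\sum_i\min(1,a_i)$.*

**Proof.** The posterior law of $X\beta$ is Gaussian, with covariance eigenvalues $c_i=a_i/(1+a_i)$. Let $T=\sum c_i$, which we may assume is positive. By Anderson's inequality and a Chernoff bound with $t=25/T$, every estimator satisfies

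$$\Pr\left(\|\hat\mu-X\beta\|^2\le \frac T{50}\right)\le\Pr\left(\sum c_iz_i^2\le \frac T{50}\right)\le e^{tT/50}(1+2tT)^{-1/2}<\frac14 .$$

So with probability at least $1/4$, we have both $\beta\in B_N$ and a loss exceeding $T/50$. Hence $R\ge T/200$. ∎

**Lemma 2.** *For $D\in\mathcal D$ with $D<n$, and each power of two $k\le m$,*

$$\text{(a)}\quad R\gtrsim\frac1L\min\left\{D,\frac{w_D^2}{D\varphi(1)^2}\right\},\qquad\text{(b)}\quad R\gtrsim\min\left\{D,\frac{\omega_{k,D}}{L^3\bar\varphi(k)^2}\right\}.$$

**Proof of (a).** Assume $w_D>0$. Let $Q_i$, $w^{(i)}$ and $(j_i,r_i)$ be the quantities used in the $i$th pass of step (i). Enlarging $U$ cannot increase the singular values of $QX_j$, so $w^{(i)}\ge w_D$. The total $D'=\sum_i r_i$ lies in $[D,2D)$.

Let $E_i$ and $H_i$ contain the selected left and right singular vectors. Then $Q_iX_{j_i}H_i=E_iS_i$, with $S_i$ diagonal and $\sqrt{r_i}S_i\succeq w^{(i)}I$.

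Take independent $z_i\sim\mathcal N(0,I_{r_i})$ and $\tau=w_D/\{4D\varphi(1)\}$. Form $\beta$ by adding $\tau\sqrt{r_i}H_iz_i/w_D$ to group $j_i$, for each $i$. Then

$$E\,\varphi(1)\|\beta\|_{2,1}\le\varphi(1)\tau D'/w_D\le1/2,$$

so $\beta\in B_N$ with probability at least $1/2$. Moreover,

$$E_i^TX\beta=\tau\frac{w^{(i)}}{w_D}\sum_{i'}F_{ii'}z_{i'},\qquad F_{ii'}=\frac{\sqrt{r_{i'}}}{w^{(i)}}E_i^TX_{j_{i'}}H_{i'} .$$

The columns of the $E_i$ are jointly orthonormal, so $\|X\beta\|\ge\tau\|Fz\|$.

The columns of $X_{j_{i'}}H_{i'}$ lie in the span of $E_1,\dots,E_{i'}$. Thus $F$ is block triangular. Its diagonal blocks are $\sqrt{r_i}S_i/w^{(i)}\succeq I$, so $|\det F|\ge1$. Since $E_i^T=E_i^TQ_i$ and $\|Q_iX_j\|_{op}\le w^{(i)}$ for all $j$, the entries of $F$ are bounded by $\sqrt D$. Hence $\|F\|_{op}\le2D^{3/2}$.

If exactly $J$ singular values of $F$ are at least $1/2$, then

$$1\le(2D^{3/2})^J\,2^{-(D'-J)},$$

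which gives $J\gtrsim D/L$. The covariance of $X\beta$ has at least $J$ eigenvalues of size at least $\tau^2/4$, and Lemma 1 proves (a).

**Proof of (b).** By the minimax theorem applied to (2.3), there is $W\in\mathcal W_k$ such that $\omega_{k,D}$ is the sum of all but the $D$ largest eigenvalues of $XWX^T$. Let $\xi\sim\mathcal N(0,W)$. By (5.1), with probability at least $1/2$ we have $\|\xi_j\|\le5(L\operatorname{tr}W_{jj})^{1/2}$ for all $j$.

The $l$th largest of these traces is at most $\min(1,k/l)$. Splitting the ranks into blocks $[l,2l)$ gives, on this event,

$$N(\|\xi_1\|,\dots,\|\xi_m\|)\le5\sqrt L\sum_{l=1,2,4,\dots}\varphi(l)\min(1,\sqrt{k/l})\le CL^{3/2}\bar\varphi(k).$$

Apply Lemma 1 to $\xi/\{CL^{3/2}\bar\varphi(k)\}$. For nonincreasing $a_i$ we have $\sum_i\min(1,a_i)\ge\min(D,\sum_{i>D}a_i)$, which proves (b). ∎

**Lemma 3.** *Let $\mu=X\beta$. For every $D\in\mathcal D$, $v\in V_D$ and $b\in\mathbb R^p$,*

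$$E\|\hat\mu-\mu\|^2\lesssim\|v+A_Db-\mu\|^2+\lambda_D\|b\|_{2,1}+\dim V_D+L .$$

**Proof.** For $D_1,D_2\in\mathcal D$, let $\Pi$ be the projection onto $V_{D_1}+V_{D_2}$. By (5.1), outside an event of probability at most $|\mathcal D|^2(m+1)e^{-8L}\le p^{-2}$, all pairs and all $j$ satisfy

$$\|\Pi\epsilon\|^2\le2\dim V_{D_1}+2\dim V_{D_2}+32L,\qquad\|A_{D_1,j}^T(I-\Pi)\epsilon\|\le\lambda_{D_1}.$$

Put $\mu_0=v+A_Db$, and take $\Pi$ for the pair $(D,\hat D)$. Since $I-\Pi$ annihilates $v$ and $\hat v$,

$$2\epsilon^T(\hat\mu-\mu_0)\le4\|\Pi\epsilon\|^2+\tfrac12\|\hat\mu-\mu\|^2+\tfrac12\|\mu_0-\mu\|^2+2\lambda_{\hat D}\|\hat b\|_{2,1}+2\lambda_D\|b\|_{2,1}.$$

Compare (2.4) at the computed solution and at $(D,v,b)$. The terms $\lambda_{\hat D}\|\hat b\|_{2,1}$ and $\dim V_{\hat D}$ cancel, leaving

$$\|\hat\mu-\mu\|^2\le3\|\mu_0-\mu\|^2+8\lambda_D\|b\|_{2,1}+32\dim V_D+CL .$$

Comparison with $(D_{\max},Y,0)$ shows that always $\|Y-\hat\mu\|^2\le8n+1$. The loss thus has second moment $O(p^2)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to the risk. ∎

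**Completion of the proof.** Suppose $\Delta_1,\Delta_2\ge1$ are such that every $k\le m$ satisfies

$$k\varphi(1)/\varphi(k)\le\Delta_1\qquad\text{or}\qquad\bar\varphi(k)/\varphi(k)\le\Delta_2. \tag{5.2}$$

By definition, $\Delta_1=\Delta_2=\Delta(N)$ is a valid choice.

Let $D$ be the smallest power of two exceeding $C_0L(R+1)$, with $C_0$ a large absolute constant. If $D\ge n$, Lemma 3 with $D_{\max}$ bounds the risk by $CD$, which suffices. Otherwise, neither minimum in Lemma 2 can equal $D$, and therefore

$$w_D\lesssim D\varphi(1),\qquad\omega_{k,D}\lesssim L^3\bar\varphi(k)^2R. \tag{5.3}$$

Fix $\beta\in B_N$ and rank its groups by decreasing norm. For $k=1,2,4,\dots$, let $\beta^{(k)}$ retain the groups with ranks in $[k,2k)$. It has at most $k$ nonzero groups, each of norm at most $1/\varphi(k)$. Let $b$ be the sum of those $\beta^{(k)}$ for which the first inequality in (5.2) holds. Then $\|b\|_{2,1}\lesssim L\Delta_1/\varphi(1)$.

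Take $v=P_UXb+P_{V_D}X(\beta-b)$, so that

$$\mu-v-A_Db=\sum_j(QX_j-A_{D,j})b_j+(I-P_{V_D})X(\beta-b).$$

Since $s_{D+1}(QX_j)\le w_D/\sqrt D$, the first term has norm $\lesssim L\Delta_1\sqrt D$. It vanishes when all $d_j=1$.

For each block in $\beta-b$, the matrix $\varphi(k)^2\beta^{(k)}\beta^{(k)T}$ belongs to $\mathcal W_k$. Also $I-P_{V_D}\preceq2(I-P)$, where $P$ is the matrix found for $k$ in step (ii). By (5.2) and (5.3),

$$\|(I-P_{V_D})X\beta^{(k)}\|^2\le4\omega_{k,D}/\varphi(k)^2\lesssim L^3\Delta_2^2R .$$

There are $O(L)$ blocks, so the second term has squared norm $\lesssim L^5\Delta_2^2R$.

Finally, $\|A_{D,j}\|_F^2\le w_D^2\sum_{r\le D}1/r$, which gives $\lambda_D\|b\|_{2,1}\lesssim L^2\Delta_1D$. Each $U_k$ has dimension at most $2D$, so $\dim V_D\lesssim LD$. Lemma 3 now yields

$$E\|\hat\mu-\mu\|^2\lesssim L^5(\Delta_1^2+\Delta_2^2)(R+1),$$

with $\Delta_1$ in place of $\Delta_1^2$ when all $d_j=1$.

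This proves every claim except the improvement in (ii). For that, use the first inequality of (5.2) when $k\le m^{2-q}$ and the second otherwise. This allows $\Delta_1=\Delta_2^2=m^{q\gamma(q)}$. ∎

### 5.2 A reduction from bipartite planted clique

From now on, implicit constants may depend on fixed exponents. Write $|v|_{(l)}$ for the $l$th largest absolute coordinate of $v$.

**Lemma 4.** *Fix $u\in\mathbb R^n$ and an $n\times M$ matrix $F$, $M\ge2$, such that $\|Fv\|^2\le\Lambda(n+l)\|v\|^2$ for all $l$ and all $l$-sparse $v$. Consider the means $au+Fv$ with $a\in\mathbb R$ and $|v|_{(l)}\le\alpha_l$ for all $l$. For each integer $1\le l_0\le M$, their minimax risk is at most a constant times*

$$l_0\log M+\Lambda(\log M)^2\max_{l_0\le l\le M}(n+l)\,l\,\alpha_l^2 .$$

**Proof.** Use least squares over the union of the subspaces spanned by $u$ and $l_0$ columns of $F$. Obtain $\mu_0$ from the true mean $\mu$ by keeping the $l_0$ largest coordinates of $v$. Split the remaining ranks into blocks $(l,2l]$, with $l=l_0,2l_0,4l_0,\dots$. The triangle inequality bounds $\|\mu-\mu_0\|^2$ by a constant times the second displayed term.

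As in Lemma 3, the loss is at most $3\|\mu-\mu_0\|^2+8\max_\Pi\|\Pi\epsilon\|^2$. The maximum is over at most $M^{2l_0}$ projections of rank at most $2l_0+1$, so its expectation is $O(l_0\log M)$. ∎

The next device is due to Ma and Wu (2015) and Brennan et al. (2018).

**Lemma 5.** *For $0<a\le2/\log M$, an efficient randomized map sends $+1$ to $\mathcal N(a,1)$, and sends a uniform sign to a law within total variation $e^{-\Omega(\log^2M)}$ of $\mathcal N(0,1)$.*

**Proof.** Let $f_a$ be the $\mathcal N(a,1)$ density. On input $+1$, sample from $f_a$. On input $-1$, sample from the density proportional to $(2f_0-f_a)_+$, by rejection from $f_0$. The negative part of $2f_0-f_a$ is supported on $x>(\log2)/a$ and is bounded by $f_a$. Its mass is therefore $e^{-\Omega(\log^2M)}$. ∎

Define $\psi(l)=l/\varphi(l)^2$. Extend it to real $l\in[1,m]$ by making $\log\psi$ piecewise linear in $\log l$. The monotonicity properties of $\varphi$ give

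$$l/l'\le\psi(l')/\psi(l)\le l'/l\qquad(l\le l'). \tag{5.4}$$

**Proposition 1.** *Assume (A1). Fix $0<\nu\le1/2$ and $0<\kappa_1\le\kappa_2<1$. Suppose that for infinitely many $m$ there is $T\in[m^\nu,m^{1-\nu}]$ such that*

$$\frac{\psi(xT)}{\psi(T)}\le\begin{cases}x^{-\kappa_2},&m^{-\nu}\le x\le1,\\ x^{-\kappa_1},&1\le x\le m^\nu.\end{cases} \tag{5.5}$$

*Then no polynomial-time estimator has ratio $m^\delta$ with $\delta<\nu\kappa_1(1-\kappa_2)/2$.*

**Proof.** Suppose such an estimator exists, and work along the given values of $m$. For a small fixed $\zeta>0$, set

$$K=m^\nu,\quad M=\lfloor K^2\rfloor,\quad n=\lfloor K^{2-\kappa_1-\kappa_1\kappa_2}\rfloor,\quad r=\lfloor T/K\rfloor,$$

$$k=\lfloor K^{1-\zeta}\rfloor,\quad h=\lfloor\sqrt nK^{-\zeta}\rfloor,\quad\theta=\frac{h}{n\log^2M}.$$

Then $r\ge1$ and $rM\le m$. For small enough $\zeta$, we also have $k\theta\to\infty$ and

$$n\theta\asymp K^{1-\kappa_1+\kappa_1(1-\kappa_2)/2-\zeta}/\log^2M . \tag{5.6}$$

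We shall detect an $h\times(k+2)$ planted submatrix in an $n\times(M+2)$ sign matrix, contradicting (A1).

*Step 1: Gaussian columns.* We use the random rotation of Brennan and Bresler (2019). Draw $\chi$ with $\chi^2\sim\chi^2_n$. Apply Lemma 5 to every entry with $a=\chi/(\sqrt n\log M)$, which is admissible with probability tending to one. Then multiply on the left by an independent Haar orthogonal matrix $O$.

If $S_1$ is the set of planted rows, then $aO1_{S_1}\sim\mathcal N(0,\theta I_n)$. The rotated Gaussian noise is independent of this vector. So, up to total variation $o(1)$, the columns under $H_0$ are independent standard Gaussian vectors. Under $H_1$, a common vector $\sqrt\theta\,u$ is added to the planted columns, where $u\sim\mathcal N(0,I_n)$ is independent of the noise. We work with these exact laws, conditionally on the set of planted columns.

*Step 2: a regression problem.* As in Bresler et al. (2018), we regress one column on others. Under $H_1$, set aside two planted columns $y$ and $y'$. The remaining columns form

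$$Z=\sqrt\theta\,u1_S^T+G,$$

where $|S|=k$ and $G$ is standard Gaussian. Put $b_0=\theta/(1+k\theta)\le1/k$ and $\sigma^2=1+b_0$. Gaussian conditioning gives

$$\sqrt\theta\,u\mid Z\sim\mathcal N(b_0Z1_S,\ b_0I_n),\qquad y\mid Z\sim\mathcal N(b_0Z1_S,\ \sigma^2I_n). \tag{5.7}$$

Let $t$ be the smallest integer power of two that is at least $b_0\varphi(rk)/(\sigma r)$. Let $X$ consist of $r$ copies of each column of $tZ$, followed by $m-rM$ zero columns. Set $Y=y/\sigma$.

Let $\beta^*$ equal $b_0/(\sigma tr)$ on the $rk$ copies of the columns in $S$, and zero elsewhere. Then $\beta^*\in B_N$. Conditionally on $Z$, the pair $(X,Y)$ follows model (1.1) exactly, with coefficient vector $\beta^*$.

*Step 3: the minimax risk is small.* Let $\beta\in B_N$. Averaging its entries within each set of $r$ copies does not increase its norm. So the $l$th largest absolute average is at most $1/\varphi(rl)$. Since $tr\le2\varphi(rk)/k$,

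$$X\beta=Zv\in\operatorname{span}(u)+Gv,\qquad|v|_{(l)}\le\alpha_l:=\frac{2\varphi(rk)}{k\varphi(rl)} .$$

By Gaussian concentration and a union bound, with probability tending to one every submatrix of $l$ columns of $G$, for every $l$, has norm at most $\sqrt n+\sqrt l+2\sqrt{l\log M}$. Lemma 4 then applies with $\Lambda\lesssim\log M$. By (5.4),

$$(n+l)l\alpha_l^2=\frac{4(n+l)}k\,\frac{\psi(rl)}{\psi(rk)}\lesssim K^{2\zeta}\left\{\frac{n+l}K\,\frac{\psi(lT/K)}{\psi(T)}\right\}.$$

Take $l_0=\lceil K^{1-\kappa_1}\rceil$ and apply (5.5). For $l_0\le l\le K$, the expression in braces is at most $(n/K)K^{\kappa_1\kappa_2}+1$. For $K\le l\le M$, it is at most $n/K+K^{1-\kappa_1}$. Both bounds are at most $2K^{1-\kappa_1}$. Thus, with probability tending to one,

$$R(X,N)+1\lesssim K^{1-\kappa_1+2\zeta}\log^3M. \tag{5.8}$$

*Step 4: the test.* Take $\zeta$ small enough that $\delta+3\nu\zeta<\nu\kappa_1(1-\kappa_2)/2$. Apply (2.1) and Markov's inequality conditionally on $Z$. By (5.6) and (5.8),

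$$\|\hat\mu-X\beta^*\|^2=o_P(n\theta).$$

By (5.7), $E\|\sigma X\beta^*-\sqrt\theta u\|^2=nb_0=o(n\theta)$. Hence $\|\sigma\hat\mu-\sqrt\theta u\|=o_P(\sqrt{n\theta})$. The noise in $y'$ is independent of $(\hat\mu,u)$, so

$$\hat\mu^Ty'/\|\hat\mu\|=\sqrt{n\theta}\,\{1+o_P(1)\}. \tag{5.9}$$

This exceeds $\log M$ with probability tending to one. We define the statistic to be zero when $\hat\mu=0$.

The test does not know which columns are planted. It computes the statistic for every ordered pair of distinct columns $(y,y')$ and every possible value of $(m,r,t)$, and rejects if any result exceeds $\log M$. There are polynomially many choices, since $m$ is polynomial in $M$ and $t$ is a power of two between $m^{-O(1)}$ and 2. Each run of the estimator is stopped at its polynomial time bound.

Under $H_1$, the correct choice causes rejection by (5.9). Under $H_0$, each $y'$ is independent of the corresponding $\hat\mu$, so each statistic exceeds $\log M$ with probability at most $e^{-(\log M)^2/2}$. A union bound shows that the test solves the problem, which contradicts (A1). ∎

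### 5.3 Proof of Theorem 2

Put $\kappa=2/q-1$.

**Proof of (i).** Here $\psi(l)=l^{-\kappa}$ with $0<\kappa<1$. Apply Proposition 1 with $\nu=1/2$, $T=\sqrt m$ and $\kappa_1=\kappa_2=\kappa$. The resulting exponent is $\kappa(1-\kappa)/4=\gamma(q)/2$. ∎

**Proof of (ii).** We use the following result (Foucart and Rauhut, 2013, Theorem 12.31). Let $W$ contain $n'$ independent evaluations of $J$ orthonormal functions bounded by 1. If $n'\ge Cs\log^4J$, then with probability at least $1-J^{-\log^3J}$ we have $\|Wx\|^2\le2n'\|x\|^2$ for all $s$-sparse $x$. Take the largest admissible $s\ge1$, and split a general $x$ into successive blocks of its $s$ largest entries. This gives

$$\|Wx\|^2\lesssim n'\|x\|^2+(\log J)^4\|x\|_1^2\qquad\text{for all }x. \tag{5.10}$$

Suppose an estimator with ratio $m^\delta$ exists. Take a graph as in (A2), with clique size $h=\lfloor n^{1/2-\zeta}\rfloor$. Form the $n\times n$ sign matrix of edges between the two halves of its vertex set. Under $H_1$, the planted row and column sets have sizes in $[h/3,h]$ with probability tending to one. Condition on these sets, and call the row set $S_1$.

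Set aside two planted columns $y$ and $y'$, and let $S$ index the remaining planted columns. Let the columns of $Z$ be the entrywise products of all pairs of the $n-2$ remaining columns. With $a=1/\log n$, put

$$X=ah^{-2}\,(Z,\ \sqrt nI_n,\ 0),$$

padded to $m=n^2$ columns. We use the class $\|\beta\|_q\le n^{1/q}$, which becomes the unit ball after rescaling $X$. Obtain $Y$ by applying Lemma 5 to the entries of $y$. Up to total variation $o(1)$, we have $Y\mid X\sim\mathcal N(a1_{S_1},I_n)$.

Let $v_0$ indicate the $k=\binom{|S|}2\asymp h^2$ pairs within $S$. Then $Zv_0=k1_{S_1}+e$, where $E\|e\|^2\le nk$. The vector

$$\beta^*=(h^2/k)\,(v_0,\ -e/\sqrt n,\ 0)$$

satisfies $X\beta^*=a1_{S_1}$. It lies in the class with probability tending to one, because

$$\|\beta^*\|_q^q\lesssim k+n^{1-q/2}(\|e\|^2/n)^{q/2}=o_P(n).$$

We next bound the minimax risk. Let $Z_0=Z-1_{S_1}v_0^T$. Its rows outside $S_1$ are independent evaluations of the degree-two characters of the sign cube, so (5.10) applies to them.

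On a row in $S_1$, the signs indexed by $S$ equal one. There, $Z_0v$ is a combination of characters of degrees one and two in the other signs. Each of its coefficients sums at most $h$ entries of $v$, and no entry is used twice. The coefficient vector $x$ therefore has $\|x\|_1\le\|v\|_1$ and $\|x\|^2\le h\|v\|^2$. Apply (5.10) to these rows too, and use $h^2\le n$. With probability tending to one,

$$\|Z_0v\|^2\lesssim(\log n)^4(n+l)\|v\|^2\qquad\text{for all }l\text{ and all }l\text{-sparse }v .$$

Lemma 4 now applies with $u=1_{S_1}$, $F=ah^{-2}(Z_0,\sqrt nI_n,0)$, $\Lambda\lesssim h^{-4}\log^4n$ and $\alpha_l=(n/l)^{1/q}$. We have

$$h^{-4}(n+l)l\alpha_l^2\lesssim n^{4\zeta}(1+l/n)(n/l)^\kappa .$$

Taking $l_0=\lceil n^{1-q/2}\rceil$ and using $l\le n^2$ gives

$$R+1\lesssim(\log n)^6n^{4\zeta}\left(n^{1-q/2}+n^{2-2/q}\right).$$

On the other hand, $\|a1_{S_1}\|^2\asymp n^{1/2-\zeta}/\log^2n$. For the stated range of $\delta$ and small $\zeta$, it follows that $\|\hat\mu-a1_{S_1}\|=o_P(\|a1_{S_1}\|)$. The column $y'$ equals $1_{S_1}$ plus independent signs outside $S_1$. Hence

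$$\hat\mu^Ty'/\|\hat\mu\|=\sqrt{|S_1|}\,\{1+o_P(1)\}.$$

Try all ordered pairs $(y,y')$, and reject if any statistic exceeds $\log n$. Under $H_0$, Hoeffding's inequality bounds the rejection probability by $n^2e^{-(\log n)^2/2}\to0$. This contradicts (A2). ∎

### 5.4 Proof of Theorem 3

Fix $m$ with $\Delta(N_m)\ge m^\eta$, and define $g(x)=-\log_m\psi(m^x)$ on $[0,1]$. Then $g(0)=0$, and $g$ is 1-Lipschitz by (5.4). Write a maximizing pair in (2.2) as $k=m^{x_1}$ and $l=m^{x_2}$. We obtain

$$x_1-g(x_1)\ge2\eta,\qquad g(x_2)-g(x_1)\ge2\eta .$$

In particular $x_1\ge\eta$ and $x_2-x_1\ge2\eta$, so $\eta\le1/3$.

Let $f$ be the continuous function with $f(0)=0$, slope $1-\eta$ on $[0,x_1]$, and slope $\eta$ on $[x_1,x_2]$. By the two displayed inequalities, the value of $g-f$ at $x_1$ is at least $\eta$ below its values at both $0$ and $x_2$. Since $g-f$ is 2-Lipschitz, any minimizer $x_0$ on $[0,x_2]$ is at distance at least $\eta/2$ from both endpoints.

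All slopes of $f$ lie in $[\eta,1-\eta]$. Minimality therefore gives, for $0\le z\le\eta/2$,

$$g(x_0+z)-g(x_0)\ge\eta z,\qquad g(x_0-z)-g(x_0)\ge-(1-\eta)z .$$

This is (5.5) with $T=m^{x_0}$, $\nu=\eta/2$, $\kappa_1=\eta$ and $\kappa_2=1-\eta$. Proposition 1 excludes every $\delta<\eta^3/4$.

This proves the first claim, and hence that (i) implies (iii). Theorem 1 shows that (iii) implies (ii), and (ii) clearly implies (i). ∎
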